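\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{pro}[thm]{Procedure}

\begin{document}
\title{Minimizing the total weighted pairwise connection time on trees with a fixed number of leaves: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. The edges of a network are built at unit speed, in any order, and the weighted sum of the times at which pairs of vertices become connected is to be minimized. Averbakh proved that on an $n$-vertex tree with a fixed number $l$ of leaves an optimal order can be found in $O(n^{l+2})$ time. We give a short proof of this theorem that uses no results from scheduling theory. One exchange argument shows that optimal orders of two vertex-disjoint subtrees can be combined in the same way as two sorted lists are merged. We also give a brief proof of his bounds for general networks with a fixed number of relevant pairs.

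\section{Introduction}

When a network is built or repaired with limited resources, its users are reconnected gradually, and the order of the work decides who waits longest. Averbakh and Pereira \cite{flowtime} studied the total weighted time needed to connect the vertices to a depot, a problem also known as expanding search \cite{alpern}. In \cite{lateness}, they considered due dates for connecting arbitrary pairs of vertices. Averbakh \cite{averbakh} introduced the problem treated here, in which the total weighted connection time of pairs is minimized. He showed that it is strongly NP-hard on stars, and that it can be solved in $O(n^{l+2})$ time on $n$-vertex trees with a fixed number $l$ of leaves \cite[Theorem 3.5]{averbakh}.

The latter result is obtained by dynamic programming over subtrees: try each edge as the last one, and interleave optimal orders of the two subtrees that remain. The difficulty lies in the interleaving. In \cite{averbakh}, the problem is first translated into precedence-constrained scheduling, and Theorem 21 of Sidney \cite{sidney} is invoked to show that the two orders may be retained. A second scheduling problem, with two chains of jobs, is then set up, and is solved by a further algorithm from \cite{sidney} that cuts the chains into blocks of maximum density.

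In this paper, we keep the outer dynamic program and replace the interleaving argument. We work backwards, one edge at a time. Each order is assigned a number, its index, and of two optimal orders, the one with the smaller index supplies the last edge. This rule shows at once that both orders may be retained and how to interleave them. It is proved from first principles in two short lemmas, without auxiliary scheduling problems, block decompositions or convex hulls. This reproves the $O(n^{l+2})$ bound (Section \ref{trees}). In Section \ref{general}, we add a condensed version of the enumeration argument of \cite{averbakh} for general networks with a fixed number of relevant pairs.

The ideas behind the two lemmas have a long history. Lemma \ref{exchange} is a form of Sidney's decomposition theorem \cite{sidney}. Fokkink, Lidbetter and V\'egh \cite{fokkink} proved that theorem for supermodular weights and submodular costs, and applied it to series and parallel compositions; theirs is the closest general treatment. Parametric functions of the form ``weight minus $\lambda$ times length'' are familiar in this context, see \cite{margot,correa}. Our expression for the objective is the area in a two-dimensional Gantt chart \cite{goemans}, and our index is a backward version of the ratios of Smith \cite{smith} and Horn \cite{horn}. That $O(n^2)$ time may be spent on preparing each stored order was noted in \cite[Remark 3.10]{averbakh}. Our contribution is the short route from these ideas to the theorem; the bounds themselves are not new.

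\section{The problem}

Let $G=(V,E)$ be a connected undirected network with $n$ vertices and edge lengths $c_e>0$. Starting at time 0, one unit of length is built per unit of time, and every edge is accessible at all times. Each pair $\{u,v\}$ of distinct vertices has a weight $w_{\{u,v\}}\ge 0$, and is called \emph{relevant} if this weight is positive. Its \emph{connection time} $t_{\{u,v\}}$ is the first moment when a path of finished edges joins $u$ and $v$. Following \cite{averbakh}, we refer to the minimization of $\sum w_{\{u,v\}}t_{\{u,v\}}$ as \textbf{Problem A}.

Given any schedule, build the edges one at a time, without interruption, in the order in which that schedule finishes them. Then no edge is finished later than before. A solution is therefore just an order of the edges. Arithmetic operations and comparisons are counted as unit-time steps.

\section{Problem A on trees}\label{trees}

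Let $G$ be a tree $T$. For $X\subseteq E$, let $c(X)$ be the total length of $X$, and let $W(X)$ be the total weight of the pairs whose path in $T$ is contained in $X$. Checking the contribution of each pair, we get
\begin{equation}\label{super}
W(X\cap Y)+W(X\cup Y)\ge W(X)+W(Y).
\end{equation}
Call two edge sets \emph{separated} if no vertex is incident to both. A path in the union of separated sets lies in one of them, so
\begin{equation}\label{additive}
W(X\cup Y)=W(X)+W(Y)\quad\mbox{if $X$ and $Y$ are separated.}
\end{equation}

For an order $S$ of a set $X\subseteq E$, let $S_e$ be the set of edges that precede $e$ in $S$, and define the \emph{gain} of $S$ as
\[
g(S)=\sum_{e\in X}c_e\,W(S_e).
\]
An order of $X$ is \emph{optimal} if it has maximum gain. If $X=E$, then the pairs that are still waiting while $e$ is being built have total weight $W(E)-W(S_e)$, so the objective value is $c(E)W(E)-g(S)$. Thus, Problem A asks for an optimal order of $E$.

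A prefix of an order may be empty or the whole order; when convenient, we identify it with its set of edges. Rearranging a prefix does not affect the terms of $g$ that belong to later edges, which gives the following.

\begin{obs}\label{prefix}
Every prefix of an optimal order is optimal. Replacing it with another optimal order of the same edges preserves optimality.
\end{obs}

\subsection{Choosing the last edge}

\begin{lem}\label{exchange}
Let $S$ be an optimal order of $X$, let $\lambda$ be a real number, and let $Y$ maximize $f=W-\lambda c$ over the subsets of $X$. Then:

a) some optimal order of $X$ has $Y$ as a prefix;

b) some prefix of $S$ also maximizes $f$ over the subsets of $X$.
\end{lem}

\textbf{Proof}. The sum $\sum_{e\in X} c_e\,c(S_e)$ contains the product of the lengths of every two distinct edges exactly once, so it is the same for all orders of $X$. Hence, the optimal orders are exactly those that maximize $\sum_{e\in X} c_e\,f(S_e)$.

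Move the edges of $Y$ to the front of $S$, keeping the relative order within $Y$ and within $X\setminus Y$. This replaces $S_e$ with $S_e\cap Y$ for $e\in Y$, and with $S_e\cup Y$ for $e\notin Y$. By (\ref{super}),
\[
f(S_e\cap Y)+f(S_e\cup Y)\ge f(S_e)+f(Y).
\]
Neither term on the left exceeds $f(Y)$, so both are at least $f(S_e)$. Thus, the move decreases no term $c_ef(S_e)$, which proves a).

Since $S$ was optimal, the move increases no term either. If $Y=X$, then b) is trivial. Otherwise, let $e$ be the first edge of $S$ outside $Y$. Then $S_e\subseteq Y$, and $f(S_e)=f(S_e\cup Y)=f(Y)$. $\Box$

\medskip
Define the \emph{index} of an order $S$ of a nonempty set $X$ as
\[
\rho(S)=\min\left\{\frac{W(X)-W(P)}{c(X)-c(P)}:\ P\mbox{ is a prefix of }S,\ P\ne X\right\}.
\]

\begin{lem}\label{last}
Let $S'$ and $S''$ be optimal orders of nonempty separated sets $A$ and $B$. If $\rho(S')\le\rho(S'')$, then some optimal order of $A\cup B$ ends with the last edge of $S'$.
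\end{lem}

\textbf{Proof}. Let $\lambda=\rho(S')$ be attained at the prefix $P\ne A$, and put $f=W-\lambda c$. By the definition of the index, $f(P)=f(A)$, no prefix of $S'$ has value greater than $f(A)$, and no prefix of $S''$ has value greater than $f(B)$. By Lemma \ref{exchange}b), $P$ maximizes $f$ over all subsets of $A$, and $B$ maximizes $f$ over all subsets of $B$. By (\ref{additive}), $P\cup B$ maximizes $f$ over the subsets of $A\cup B$. So, by Lemma \ref{exchange}a), some optimal order of $A\cup B$ starts with $P\cup B$.

It remains to arrange the edges of $A\setminus P$. By (\ref{additive}), their contribution to the gain after $P\cup B$ equals their contribution after $P$ alone, plus the constant $c(A\setminus P)W(B)$. As $S'$ is optimal and starts with $P$, it is best to arrange them as in $S'$. $\Box$

\subsection{A dynamic programming algorithm}

The following procedure takes optimal orders $S'$, $S''$ of separated sets $A$, $B$, and writes its output from right to left.

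\begin{pro}[MERGE]\label{merge}
While both orders are nonempty, select the one whose current index is smaller, breaking ties arbitrarily, and move its last edge to the front of the output. When one order is empty, put the other in front of the output.
\end{pro}

\begin{lem}\label{correct}
MERGE$(S',S'')$ is an optimal order of $A\cup B$.
\end{lem}

\textbf{Proof}. Use induction on $|A|+|B|$; if $A$ or $B$ is empty, there is nothing to prove. By Lemma \ref{last}, the first edge $e$ moved is last in some optimal order of $A\cup B$. The two orders left after its removal are optimal by Observation \ref{prefix}, so the rest of the output is an optimal order of $(A\cup B)\setminus\{e\}$. By Observation \ref{prefix} again, the whole output is optimal. $\Box$

\medskip
We view a subtree of $T$ as a nonempty connected set of edges. Deleting an edge from a subtree leaves two separated sets, each of which is a subtree or is empty. Let $S(\emptyset)$ be the empty order. The outer loops below are those of \cite[Algorithm 3.4]{averbakh}.

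\begin{alg}\label{dp}
Process the subtrees $X$ of $T$ in order of increasing number of edges. For each $e\in X$, let $A$ and $B$ be the two parts of $X\setminus\{e\}$, and form the \emph{candidate} that consists of MERGE$(S(A),S(B))$ followed by $e$. Store a candidate of maximum gain as $S(X)$. At the end, output $S(E)$.
\end{alg}

\begin{thm}\label{main}
On a tree with $n$ vertices and a fixed number $l$ of leaves, Algorithm \ref{dp} solves Problem A and can be run in $O(n^{l+2})$ time.
\end{thm}

\textbf{Proof}. Suppose inductively that $S(A)$ and $S(B)$ are optimal. By Lemma \ref{correct}, the candidate for $e$ is best among the orders of $X$ that end with $e$. Since every $e\in X$ is tried, $S(X)$ is optimal.

A subtree is determined by its leaves. It has at most $l$ of them, because it can be grown into $T$ by attaching pendant edges, which never reduces the number of leaves. So there are $O(n^l)$ subtrees. We list them, in $O(n)$ time each, by going through the sets of at most $l$ vertices, and keep them in a table addressed by their leaves. It suffices to process each subtree $X$ in $O(n^2)$ time.

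Along with $S(X)$, we store the values $c$, $W$ and $\rho$ of its nonempty prefixes. For a given $e$, finding $A$ and $B$ in the table takes $O(n)$ time. MERGE compares only stored indices, so it also takes $O(n)$ time. Every proper prefix of the candidate is the union of a prefix of $S(A)$ and a prefix of $S(B)$, so by (\ref{additive}) its weight is the sum of two known numbers. Hence, each of the fewer than $n$ candidates is formed and evaluated in $O(n)$ time. Once $S(X)$ is chosen, we sum the weights of the vertex pairs of $X$ to get $W(X)$, and compute the length and the index of each prefix directly from the definitions. This takes $O(n^2)$ time. $\Box$

\begin{cor}
If $T$ is a path, an optimal order can be found in $O(n^4)$ time.
\end{cor}

\section{General networks with a fixed number of relevant pairs}\label{general}

This section is independent of the previous one. It reproves \cite[Theorem 4.6]{averbakh} by the same idea of enumerating branching vertices, but compares schedules directly instead of optimizing over forests. Let the number $r\ge2$ of relevant pairs be fixed. The objective may now be any non-decreasing function of their connection times that can be evaluated in constant time.

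Call the vertices of the relevant pairs \emph{terminals}, and let $k$ be their number, $3\le k\le 2r$. A \emph{link} is a pair of vertices, regarded as an edge whose length is their distance in $G$. A \emph{plan} is a sequence of distinct links that together connect all relevant pairs and touch at most $k-2$ non-terminals. Building its links one after another defines connection times for the plan.

\begin{lem}\label{plans}
For every order of $E$, there is a plan that connects each relevant pair no later, and vice versa.
\end{lem}

\textbf{Proof}. Scan the given order and keep each edge that closes no cycle with the edges already kept. In the resulting tree, the path of each relevant pair is finished exactly at the connection time of that pair. Let $F$ be the union of these paths. All leaves of the forest $F$ are terminals, so at most $k-2$ of its vertices have degree greater than 2. Cut $F$ at these vertices and at the terminals into edge-disjoint paths, called pieces. The path of every relevant pair is a union of pieces. List the pieces in the order in which they are finished, and replace each with the link between its ends. This is a plan. Its first $i$ links are in total no longer than the first $i$ pieces, so the $i$-th link is finished no later than the $i$-th piece.

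Conversely, given a plan, replace each link with a shortest path, omitting the edges already built. The ends of each link then become connected no later than the plan finishes that link. The other edges may follow in any order. $\Box$

\begin{thm}
For fixed $r\ge 2$ and any objective as above, an optimal schedule on a general network can be found in $O(n^{2r-2})$ time after $O(n^3)$ pre-processing. If one vertex belongs to all relevant pairs, $O(n^{r-1})$ time suffices after the same pre-processing.
\end{thm}

\textbf{Proof}. Compute all distances and shortest-path predecessors by the Floyd--Warshall algorithm \cite{ahuja}. There are $O(n^{k-2})$ choices for the non-terminals of a plan. Each choice gives a bounded number of plans, and each plan is evaluated in constant time. By Lemma \ref{plans}, a best plan yields an optimal schedule. The edges whose order matters lie on a bounded number of shortest paths, and are listed in $O(n)$ time. Finally, $k\le 2r$ in general, and $k=r+1$ if the pairs share a vertex. $\Box$

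\section{Conclusions}

The $O(n^{l+2})$ bound for trees with a fixed number $l$ of leaves follows from a single exchange argument and a merge by indices. Apart from positive edge lengths, the correctness of the merge depends only on properties (\ref{super}) and (\ref{additive}) of the weight function. We have not improved the exponent. In particular, it would be interesting to know whether Problem A on a path can be solved in $O(n^3)$ time.

\end{document}
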